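# Near-Minimax Adaptation in a Nearly Minimal Number of Reversible Jump Iterations for a Class of Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norets (2021) showed that the conditional posterior is an optimal birth proposal for a reversible jump chain in equilibrium. This paper studies the same chain started from the empty model. For several mixtures of experts, its draws estimate a conditional density at the adaptive minimax rate $\epsilon_n$ after $n\epsilon_n^2$ iterations, both up to logarithmic factors.

With stick-breaking Gaussian gates and normal experts of polynomial degree $r$, this holds for normal regressions of smoothness $\beta\le r+1$. It also holds for general positive, smooth, light-tailed conditional densities when $\beta\le(k+1)/2$, where $k$ is the number of relevant covariates. Both results extend to normalized Gaussian gates under specially constructed priors, the first for a multiple-try version of the sampler. A mixture of experts for the hazard covers every $\beta\le r+1$ for densities on $[0,1]$ that are bounded away from zero. In the stick-breaking and hazard models, the number of iterations is optimal up to logarithms among algorithms that add one expert at a time.

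The priors depend on $n$, but not on $\beta$ or on which covariates are relevant. For fixed dimension and degree, the multiple-try sampler needs polynomially many likelihood evaluations. Rapid mixing is neither assumed nor claimed.

Keywords: reversible jump, burn-in, mixture of experts, conditional density, adaptive estimation, greedy algorithm, relative entropy.

## 1 Introduction

Mixtures of a variable number of experts are attractive because their posteriors adapt to unknown smoothness and disregard irrelevant covariates (Norets & Pati (2017)). A practitioner, however, only sees the output of a Markov chain. Norets (2021) proposed a reversible jump algorithm (Green (1995)) for these models that draws one new expert from its posterior given the existing ones. He proved that this proposal maximizes acceptance rates and, under restrictions, minimizes asymptotic variances.

Those results concern a chain that has converged. They leave open whether a run of feasible length inherits the accuracy of the posterior. The question is delicate because the posterior is multimodal, the required number of experts grows like a power of $n$, and each jump changes only one of them.

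This paper gives a positive answer for a class of mixtures of experts. For example, suppose that the response is normal, and that its mean and standard deviation are $\beta$-smooth functions of $k$ unknown covariates out of $d$. Use stick-breaking gates and polynomial experts of degree at least $\beta-1$. Then the draw at any iteration

$$t\ge C\,n^{k/(2\beta+k)}\log n$$

has expected squared Hellinger error at most

$$C\,n^{-2\beta/(2\beta+k)}\log^2n\,\log(n+t).$$

The burn-in is thus shorter than the sample size. Up to logarithms, it equals the number of experts needed merely to represent such a density. No annealing, preliminary estimator, or separation condition is used. Theorem 4 gives the corresponding results when the shape of the response distribution is also unknown.

The argument has three steps.

1. A jump with the optimal proposal lowers the Kullback–Leibler divergence to the posterior by at least half the expected positive log Bayes factor for one more expert, less a constant.
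2. A gated expert can replace the current fit locally, however complicated that fit is. Hence, at every state, some single expert recovers a definite fraction of the missing log likelihood. The divergence therefore falls geometrically until it reaches the order $n\epsilon_n^2$, up to logarithms.
3. A distribution this close to the posterior has nearly the same frequentist accuracy, and further iterations cannot increase the divergence.

The results have limits. They concern estimation error, and they do not show that credible sets computed from the chain approximate those of the posterior. The priors differ from the gamma priors of Norets (2021). His Laplace approximation of the proposal is covered only when it meets the accuracy condition of Section 3.1.

Section 2 describes the models and Section 3 the algorithm. Section 4 contains results for general nested models, and Section 5 applies them to mixtures of experts. Proofs are collected in the Appendix.

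## 2 Model description

The observations $z_i=(x_i,y_i)$, $i\le n$, are i.i.d. The covariates have an arbitrary distribution on $[0,1]^d$, and $f(y|x)$ is the true conditional density. The loss is

$$H^2(p,f)=E_x\int\big(\sqrt{p(y|x)}-\sqrt{f(y|x)}\big)^2dy .$$

Throughout, $n$ is sufficiently large. The letter $C$ denotes constants that may change from line to line. They depend only on $d$, the degree $r$, the smoothness $\beta$, and the fixed constants in the assumptions.

A state is a finite sequence $s=(\theta_1,\dots,\theta_m)$, $m\ge0$, of vectors of a fixed dimension. It determines a positive conditional density $p_s$. Appending $\theta$ gives the state $(s,\theta)$, and $\emptyset$ is the empty state. The prior is $\Pi(m)\Pi(s|m)$, where

$$\Pi(m)=(1-e^{-A})e^{-Am},\qquad \Pi(s|m)\ge(n+m)^{-Cm}\ \text{ on its support}. \tag{1}$$

Here $A>0$ is fixed and $\Pi(s|m)$ is a Lebesgue density.

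In one application, the prior is multiplied by a factor $e^{-B(s)}\le1$ that depends on the covariates, with $B(\emptyset)=0$. Elsewhere $B=0$. Write

$$\ell(s)=\sum_i\log p_s(y_i|x_i)-B(s),\qquad \ell_f=\sum_i\log f(y_i|x_i).$$

The posterior is $\pi\propto e^{\ell}\,\Pi$.

### 2.1 Main Application: Mixtures of Experts

Fix a degree $r\ge0$. A component $\theta$ specifies a gate

$$g_\theta(x)=V\exp\Big\{-\tfrac12\sum_l\tau_l(x_l-\mu_l)^2\Big\}$$

and a normal density $\phi_\theta(y|x)$. The mean and the standard deviation of $\phi_\theta$ are polynomials in $x$ of degree at most $r$, the latter clipped to $[1/n,n]$. The parameter ranges over the box $\Theta$ on which $V\in[n^{-2},1-n^{-2}]$, $\tau_l\in[0,n^2]$, and the centers $\mu_l$ and polynomial coefficients lie in $[-n,n]$.

**Stick-breaking model.** Let $p_\emptyset$ be standard normal and set

$$p_{(s,\theta)}=g_\theta\phi_\theta+(1-g_\theta)p_s. \tag{2}$$

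This is a kernel stick-breaking mixture (Dunson & Park (2008)) with a variable number of terms, in which the newest expert takes the first piece of the stick.

**Normalized model.** With the same $p_\emptyset$ and Gaussian weight functions $w_j$ specified below, set

$$p_s=\frac{p_\emptyset+\sum_{j\le m}w_j\phi_{\theta_j}}{D_s},\qquad D_s(x)=1+\sum_{j\le m}w_j(x). \tag{3}$$

This is the likelihood of Norets (2021), with polynomial experts and one fixed component.

**Hazard model.** For $y\in[0,1)$, let the gate $g_\theta$ have the form above in all $d+1$ variables $(x,y)$. The expert $e_\theta(x,y)$ is a polynomial of degree at most $r$, clipped to $[1/n,n]$. Set $u_\emptyset=1$ and

$$u_{(s,\theta)}=g_\theta e_\theta+(1-g_\theta)u_s,\qquad p_s(y|x)=\frac{u_s(x,y)}{1-y}\exp\Big\{-\int_0^y\frac{u_s(x,v)}{1-v}dv\Big\}. \tag{4}$$

Thus $u_s$ is the hazard rate relative to the uniform distribution.

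### 2.2 Prior Specification

Given $m$, the $\theta_j$ are i.i.d. with a density $\lambda\ge n^{-C}$ on $\Theta$ whose logarithm is $n^C$-Lipschitz. Uniform and truncated Cauchy priors qualify. This completes models (2) and (4).

In model (3), each component has one more coordinate, $\log\kappa_j$. Given $m$, these coordinates are independent of the rest and i.i.d. uniform on $[0,28m\log n]$. Two priors for the weights are considered.

* The *sharp prior* sets $w_j=\exp(\kappa_jQ_{\theta_j})$, where $Q_\theta(x)=1-\sum_l\tau_l(x_l-\mu_l)^2$.
* The *balanced prior* sets $w_j=\kappa_jg_{\theta_j}$ and $e^{-B(s)}=\prod_i\{D_s(x_i)/\bar D_s\}$.

A bar denotes the average over $x_1,\dots,x_n$. The inequality between arithmetic and geometric means gives $B\ge0$. The balancing factor is an empirical analogue of modeling covariates and responses jointly (Müller, Erkanli, & West (1996)).

In all models, $\lambda_m$ denotes the prior density of one component when there are $m+1$ of them.

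## 3 The Algorithm

Let $q_s$ be a proposal density that is positive wherever $\pi(s,\cdot)$ is. Fix a number of tries $N\ge1$ and define

$$\alpha(s,\theta)=\frac{\pi(s,\theta)}{\pi(s)q_s(\theta)},\qquad\bar\alpha=\frac1N\sum_{j=1}^N\alpha(s,\theta^j).$$

The *jump block* attempts one of two moves, each with probability $1/2$.

* **Birth from $s$.** Draw $\theta^1,\dots,\theta^N$ from $q_s$. With probability $\min(1,\bar\alpha)$, append one of them, chosen with probability proportional to $\alpha(s,\theta^j)$.
* **Death from $(s,\theta^1)$.** Draw $\theta^2,\dots,\theta^N$ from $q_s$ and move to $s$ with probability $\min(1,1/\bar\alpha)$. A death is rejected if the current state is empty or if $\pi(s)=0$.

The block is reversible. In either direction, the probability flow between $s$ and $(s,\theta)$ equals $\frac12\pi(s,\theta)E[\min(1,1/\bar\alpha)\,|\,\theta^1=\theta]$. For $N=1$ it is the block of Norets (2021). For this way of averaging acceptance ratios, see Andrieu et al. (2018).

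### 3.1 Choice of Proposal

Let $c(s)=\int\pi(s,\theta)d\theta/\pi(s)$ be the conditional posterior odds of one more component. Let $q^\star_s(\theta)\propto\pi(s,\theta)$ be the conditional posterior of that component. Two samplers are analyzed.

* **Sampler I** has $N=1$ and $q_s=q_s^\star$. More generally, any $q_s$ with $\mathrm{KL}(q_s\|q_s^\star)\le C\log n$ is allowed.
* **Sampler II** has $q_s=\lambda_m$ and $N=\lceil n^{C_0}\rceil$. Here $C_0$ is a large enough constant that depends only on $d$, $r$, and the prior.

Sampler II is an exactly invariant, importance sampling version of Sampler I. It needs no optimization and no normalizing constants.

### 3.2 Other Blocks

The chain starts at $S_0=\emptyset$. An iteration consists of the jump block, followed by any $\pi$-invariant Markov kernels that preserve $m$, possibly none. Let $m_t\le t$ be the length of $S_t$, and let $\nu_t$ be the law of $S_t$ given the data.

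**Assumption 1.** There is an event $\mathcal E$ for the data, with $P(\mathcal E^c)\le C/n$, on which the following holds for every $t$. The first $t$ iterations generate a list of at most $(n+t)^C$ scalar draws. Each has a Lebesgue density bounded by $(n+t)^C$, conditionally on the data and on everything generated before it. The coordinates of $S_t$ are distinct entries of this list.

For models (2) and (3), take $\mathcal E=\{\max_i|y_i|\le n\}$. For model (4), take $\mathcal E=\{\max_i|\log(1-y_i)|\le n\}$. Appendix A.3 verifies the assumption for the proposals $q^\star_s$ and $\lambda_m$. It also allows posterior-preserving label permutations and Metropolis-within-Gibbs sweeps with polynomially bounded proposal densities. Nothing is assumed about how well these blocks mix.

### 3.3 Previous Literature

Qin (2023) gives conditions for geometric ergodicity of trans-dimensional chains. Polynomial mixing is known for sparse linear regression under design and signal conditions (Yang, Wainwright, & Jordan (2016)), and for power posteriors of symmetric two-component mixtures (Mou et al. (2019)). Candocia, Varma, & Davenport (2026) analyze gradient EM for finitely many linear experts with separated gates. Sasli et al. (2026) argue, with experimental support, that births should match the current residual while a fit is being assembled. Liu et al. (2024) use the decay of relative entropy to obtain guarantees for slowly mixing chains in combinatorial problems. I am not aware of an earlier bound on the number of iterations after which a mixture of experts sampler attains a nonparametric minimax rate.

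Several tools are borrowed. Greedy fitting of mixtures is due to Li & Barron (2000). Geometric convergence from greedily placing a new cell on top of the old ones appears for histograms in Thaper et al. (2002) and Indyk, Levi, & Rubinfeld (2012). The passage from relative entropy to risk follows Zhang (2006). The exponential moment behind Theorem 1 is a variant of the integral fluctuation identity (Seifert (2005)). The bias correction in Appendix A.6 is related to that of Kruijer, Rousseau, & van der Vaart (2010).

## 4 Algorithm Optimality Away from Equilibrium

Define the value of a birth at $s$ by

$$b(s)=E\log^+\bar\alpha,$$

where the expectation is over the $N$ proposals. For $N=1$,

$$b(s)\ge\log c(s)-\mathrm{KL}(q_s\|q_s^\star). \tag{5}$$

**Theorem 1.** *Let $P$ be a jump block and let $\mathrm{KL}(\nu\|\pi)<\infty$.*

*(i) For every proposal and every $N$,*

$$\mathrm{KL}(\nu P\|\pi)\le\mathrm{KL}(\nu\|\pi)-\tfrac12\int b\,d\nu+\log\tfrac32 .$$

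*(ii) Suppose that, under $\nu$, the last component follows its conditional posterior given the others. Let $P^\star$ be the block with $N=1$ and $q_s=q_s^\star$. Then every $P$ with $N=1$ satisfies*

$$\mathrm{KL}(\nu P^\star\|\pi)\le\mathrm{KL}(\nu P\|\pi)+3 .$$

The condition in (ii) holds after the Gibbs update of $\theta_m$ used in Theorem 2 of Norets (2021). Since the divergence at a cold start is typically of order $n$, part (ii) says that the conditional posterior is also essentially the best one-step proposal during burn-in.

The next theorem converts a lower bound on $b$ into a statistical guarantee.

**Theorem 2.** *Assume (1), Assumption 1, and $E\log(f/p_\emptyset)\le C$. Suppose there are a number $M\ge1$ and a statistic $\Delta\ge0$ such that, on $\mathcal E$,*

$$b(s)\ge\frac{\ell_f-\ell(s)-\Delta}{2M}-C\log n \tag{6}$$

*for all $s$ in the support of the prior with $m\le n^2$. Put $\mathcal R=E\Delta+M\log^2n$. Then, for every $t\ge4M\log n$,*

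$$EH^2(p_{S_t},f)\le C\,\frac{\mathcal R\log(n+t)}n,\qquad E\big[1_{\mathcal E}\{m_t+\mathrm{KL}(\nu_t\|\pi)\}\big]\le C\mathcal R .$$

Expectations are over both the data and the algorithm. The theorems are proved in Appendices A.1 and A.2.

## 5 Application to Mixtures of Experts

### 5.1 An Oracle Inequality

Condition (6) is verified by averaging the gain in log likelihood over candidate experts. The averaging measure may depend on $f$, since it appears only in the analysis.

**Theorem 3.** *Consider model (2) with Sampler I or II. Suppose that Assumption 1 holds and $E\log(f/p_\emptyset)\le C$. Let $\rho$ be a measure on $\Theta$ with finite mass $M\ge1$. Let $\psi(y|x)>0$ satisfy*

$$\int\log\Big\{1-g_\theta(x)+\frac{g_\theta(x)\phi_\theta(y|x)}u\Big\}d\rho(\theta)\ge\log\frac{\psi(y|x)}u \tag{7}$$

*for all $x$, $y$, and $0<u\le n$. Then, for every $t\ge4M\log n$,*

$$EH^2(p_{S_t},f)\le C\log(n+t)\Big\{E\log\frac f\psi+\frac{M\log^2n}n\Big\}.$$

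If the gates form a partition of unity, $\int g_\theta\,d\rho=1$, then concavity of the logarithm gives (7) with $\log\psi=\int g_\theta\log\phi_\theta\,d\rho$. The sampler therefore competes with every such local likelihood approximation, including those whose bandwidths vary across locations and covariates.

If the gates are small, $\psi$ can instead be taken close to the mixture $\int g_\theta\phi_\theta\,d\rho$. This second regime is used for responses that are not normal.

### 5.2 Adaptive Rates

Let $J$ be an unknown set of $k$ covariates, and let $L\ge1$ be fixed. The $\beta$-Hölder norm bounds the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant of the highest ones. Consider three classes of densities $f(y|x_J)$.

* $\mathcal F_1$: here $k\ge1$ and $f$ is normal. Its mean and standard deviation have $\beta$-Hölder norm at most $L$ on $\mathbb R^k$, and the standard deviation is at least $1/L$.
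* $\mathcal F_2$: for every $x_J\in\mathbb R^k$, $f$ is a positive density on $\mathbb R$ with $\int e^{|y|^{1/L}}f\,dy\le L$. For every $R\ge1$, $\log f$ has $\beta$-Hölder norm at most $L(1+R)^L$ on $\mathbb R^k\times[-R,R]$.
* $\mathcal F_3$: here $y\in[0,1]$, $f\ge1/L$, and $f$ has $\beta$-Hölder norm at most $L$ on $[0,1]^{k+1}$.

Let $k_*=k$ for $\mathcal F_1$ and $k_*=k+1$ otherwise, and put

$$\epsilon_n=n^{-\beta/(2\beta+k_*)}.$$

For uniform covariates and large $L$, no estimator has worst-case squared Hellinger risk of smaller order than $\epsilon_n^2$, even if $\beta$ and $J$ are known (see Tsybakov (2009), Chapter 2, for the standard argument).

**Theorem 4.** *Let Assumption 1 hold, and consider any row of Table 1. Uniformly over $f$ in the class and over covariate distributions,*

$$EH^2(p_{S_t},f)\le\epsilon_n^2(\log n)^C\log(n+t)\qquad\text{for all }t\ge n\epsilon_n^2(\log n)^C .$$

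*For $\mathcal F_1$ and $\mathcal F_3$, the bound is $C\epsilon_n^2\log^2n\log(n+t)$ for all $t\ge Cn\epsilon_n^2\log n$.*

Table 1: Cases covered by Theorem 4

| Class | Smoothness | Model | Sampler |
|---|---|---|---|
| $\mathcal F_1$ | $\beta\le r+1$ | stick-breaking | I or II |
| $\mathcal F_1$ | $\beta\le r+1$ | normalized, sharp prior | II |
| $\mathcal F_2$ | $\beta\le(k+1)/2$ | stick-breaking | I or II |
| $\mathcal F_2$ | $\beta\le(k+1)/2$ | normalized, balanced prior | I or II |
| $\mathcal F_3$ | $\beta\le r+1$ | hazard | I or II |

The proof occupies Appendices A.4–A.7. The rows for $\mathcal F_2$ hold for every $r\ge0$. They include twice differentiable densities with at least three relevant covariates. For smoother members of $\mathcal F_2$, they give squared risk $n^{-1/2}$ up to logarithms.

By convexity of $H^2$, the bounds also hold for the average of the sampled densities after burn-in, with $t$ the last iteration. Sampler II with no additional blocks completes the burn-in with polynomially many likelihood evaluations. The exponent depends on $d$ and $r$.

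### 5.3 Optimality of the Number of Iterations

**Theorem 5.** *Let the covariates be uniform and let $L$ be large enough. Consider model (2) with $\mathcal F_1$ or $\mathcal F_2$, or model (4) with $\mathcal F_3$. Suppose that a possibly randomized estimator takes values in $\{p_s:m\le t\}$, $t\ge1$, and has worst-case squared Hellinger risk at most $\epsilon^2$, where $1/n\le\epsilon\le1/C$. Then*

$$t\ge\frac{\epsilon^{-k_*/\beta}}{C\log n}.$$

Since $\epsilon_n^{-k_*/\beta}=n\epsilon_n^2$, the burn-in in Theorem 4 is optimal up to logarithms in these models. The comparison is with all algorithms that start empty and add at most one expert per iteration, even those that refit all parameters at every step.

## 6 Conclusion

The conditional posterior proposal was introduced to raise acceptance rates. Far from equilibrium, it also makes the sampler behave like a greedy algorithm, and gating makes this greedy algorithm converge geometrically. In the models considered here, the adaptivity that motivates mixtures of experts is therefore a property of the simulation output after a short run.

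Two questions remain open. The first is whether normal experts, added one at a time, attain the minimax rate on $\mathcal F_2$ when $\beta>(k+1)/2$. The second is whether similar guarantees hold under the common-scale priors of Norets & Pati (2017).

## A Appendix. Proofs and Auxiliary Results

### A.1 Proof of Theorem 1

Let $\zeta=d\nu/d\pi$ and $\zeta'=d(\nu P)/d\pi$. Let $S'$ be the result of one jump from $S$. Then

$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)=E_\nu\log\frac{\zeta(S)}{\zeta'(S')}. \tag{8}$$

(i) Set $U=\max(1,\bar\alpha)$ if a birth is attempted, and $U=1$ otherwise. When $U>1$, the birth is accepted, and $\theta^j$ is selected with probability $\alpha(S,\theta^j)/(N\bar\alpha)$. Therefore,

$$E_\nu\frac{U\zeta'(S')}{\zeta(S)}\le E_\pi[U\zeta'(S')]\le E_\pi\zeta'(S')+\frac12\iint\pi(s)q_s(\theta)\alpha(s,\theta)\zeta'(s,\theta)\,d\theta\,ds\le\frac32 .$$

The integral over $s$ includes summation over $m$. Jensen's inequality, (8), and $E_\nu\log U=\frac12\int b\,d\nu$ give the claim.

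(ii) Let $S^-$ be $S$ without its last component, and define

$$\Phi=\tfrac12E_\nu\big[\log^+c(S)+1\{S\ne\emptyset\}\log^+\{1/c(S^-)\}\big].$$

For $P^\star$, repeat the argument of (i), now also setting $U=\max\{1,1/c(S^-)\}$ when a death is attempted from $S\neq\emptyset$. This adds at most $\frac12\iint\pi(s,\theta)\zeta'(s)/c(s)\,d\theta\,ds\le\frac12$ to the bound. So (8) is at least $\Phi-\log2$ for $P^\star$.

For a general $P$, reversibility gives $\zeta'=P\zeta$. Split (8) according to the outcome of the move.

*Accepted births.* Here $\zeta'(S')\ge\frac12\min(1,1/\alpha)\zeta(S)$. Also, $E_{q_s}\log^+\alpha\le\log\{1+c(s)\}\le\log^+c(s)+\log2$.

*Accepted deaths to $s$.* Let $a=E_{q_s}\min(1,\alpha)\le c(s)$. By assumption, $\zeta(s,\theta)$ does not depend on $\theta$, so $\zeta'(s)\ge\frac a2\zeta(S)$. Given $S^-=s$, an attempted death is accepted with probability $a/c(s)$. Moreover, $\{a/c(s)\}\log(1/a)\le e^{-1}+\log^+\{1/c(s)\}$.

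*Rejections.* If the rejection probability at $s$ is $v$, then $\zeta'(s)\ge v\zeta(s)$. The contribution is at most $v\log(1/v)\le e^{-1}$.

The factors $1/2$ in the first two lower bounds on $\zeta'$ contribute at most $\log2$ together. Hence (8) is at most $\Phi+\frac32\log2+\frac32e^{-1}$. This exceeds $\Phi-\log2$ by less than 3. $\square$

### A.2 Proof of Theorem 2

Work on $\mathcal E$. Define

$$I_t=\mathrm{KL}(\nu_t\|\Pi),\qquad F_t=I_t+\int(\ell_f-\ell)\,d\nu_t=\mathrm{KL}(\nu_t\|\pi)-\log Z_0,$$

where $Z_0=\int e^{\ell-\ell_f}d\Pi$. No $\pi$-invariant kernel increases $F_t$. Since $v^-\le e^{-v}$ and $Ee^{\ell(\emptyset)-\ell_f}\le1$, we have $EF_0^+\le Cn$.

*Information in the state.* By Assumption 1, any $j$ fixed distinct entries of the list of draws have joint density at most $(n+t)^{Cj}$. There are at most $(n+t)^{Cj}$ ordered choices of such entries. By a union bound, the restriction of $\nu_t$ to states of length $m$ has Lebesgue density at most $(n+t)^{Cm}$. Together with (1) and $m_t\le t$, this gives

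$$I_t\le C\log(n+t)\Big(1+\int m\,d\nu_t\Big). \tag{9}$$

*Descent.* Suppose first that $M\le n$, and let $T=\lceil4M\log n\rceil\le n^2$. For $t<T$, (9) gives $I_t\le CM\log^2n$. Theorem 1(i) and (6) then imply

$$F_{t+1}\le F_t-\frac{F_t-I_t-\Delta}{4M}+C\log n\le\Big(1-\frac1{4M}\Big)F_t+\frac{\Delta+CM\log^2n}{4M}.$$

Iterating and using monotonicity, we obtain for all $t\ge T$

$$F_t\le F_0^+/n+\Delta+CM\log^2n .$$

Thus $E[1_{\mathcal E}F_t^+]\le C\mathcal R$. If $M>n$, the same bound follows from $F_t\le F_0$.

*Risk.* Let

$$Z_1=\int e^{(\ell-\ell_f)/2+nH^2(p_s,f)/2}d\Pi,\qquad Z_2=\int e^{\ell-\ell_f+Am/2}d\Pi .$$

Neither $\Pi$ nor $p_s$ depends on the data, and $B\ge0$. Hence $Ee^{\ell(s)-\ell_f}\le1$ and $Ee^{(\ell(s)-\ell_f)/2}\le\{1-H^2(p_s,f)/2\}^n$. It follows that $EZ_0\le1$, $EZ_1\le1$, and $EZ_2\le2$.

The variational inequality $\int G\,d\nu_t\le I_t+\log\int e^Gd\Pi$ gives

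$$n\int H^2(p_s,f)\,d\nu_t\le F_t+I_t+2\log Z_1,\qquad\frac A2\int m\,d\nu_t\le F_t+\log Z_2 .$$

Insert the second inequality into (9), and (9) into the first. Then take expectations on $\mathcal E$, using $\log Z_j\le Z_j$. The event $\mathcal E^c$ adds at most $C/n$ to the risk. The bounds on $m_t$ and on $\mathrm{KL}(\nu_t\|\pi)=F_t+\log Z_0$ follow in the same way. $\square$

### A.3 An Auxiliary Result and Proof of Theorem 3

Call $\ell(s,\theta)-\ell(s)$ the *gain* of $\theta$ at $s$.

**Lemma 1.** *Suppose that the gain is at least $G$ on a set of $\lambda_m$-probability at least $n^{-C_0}$. Then $b(s)\ge G/2-C\log n$ for both samplers.*

*Proof.* In all the models, $\Pi(s,\theta)/\Pi(s)\ge e^{-A-1}\lambda_m(\theta)$. In model (3), this uses $\{m/(m+1)\}^m\ge e^{-1}$.

For Sampler I, it follows that $\log c(s)\ge G-C\log n$. Now apply (5) and $b\ge0$.

For Sampler II, one of the $N$ proposals falls in the set with probability at least $1-e^{-1}>1/2$. In that case $\log\bar\alpha\ge G-A-1-\log N$. $\square$

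The functions $\log g_\theta$, $\log(1-g_\theta)$, and $\log e_\theta$ are $n^C$-Lipschitz in $\theta$. The function $\log\phi_\theta$ is $n^C(1+y^2)$-Lipschitz. A sum of positive functions inherits a common Lipschitz bound on their logarithms.

Consequently, on $\mathcal E$, the gain is $n^C$-Lipschitz in the new component, uniformly in $s$. This holds in models (2) and (4), and in model (3) with the balanced prior. For $m\le n^2$, a ball of radius $n^{-C}$ around any component value has $\lambda_m$-probability at least $n^{-C_0}$ when $C_0$ is large enough. So, in these three cases,

$$b(s)\ge\tfrac12\sup_\theta\{\ell(s,\theta)-\ell(s)\}-C\log n. \tag{10}$$

The same Lipschitz bound holds for the logarithms of $q_s^\star$ and of its marginal and conditional densities. The sides of the box have length at least $1/2$, so these densities are bounded by $n^C$. Drawing from $q_s^\star$ one coordinate at a time thus complies with Assumption 1. The same is true of $\lambda_m$ in every model. For the three classes, $P(\mathcal E^c)\le C/n$ follows from second moments and a union bound.

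*Proof of Theorem 3.* Apply (7) at $z_i$ with $u=p_s(y_i|x_i)\le n$, and sum over $i$. This gives

$$M\sup_\theta\{\ell(s,\theta)-\ell(s)\}\ge\ell_f-\ell(s)-\Delta_0,\qquad\Delta_0=\sum_i\log\frac{f(y_i|x_i)}{\psi(y_i|x_i)}. \tag{11}$$

By (10), condition (6) holds with $\Delta=\Delta_0^+$.

Next take $u=\int g_\theta\phi_\theta\,d\rho/\int g_\theta\,d\rho$ in (7). Since $\log(1+v)\le v$, the left side is at most zero. Hence $\psi\le u$, and $u$ is a density in $y$. Therefore $E\Delta_0^-\le Ee^{-\Delta_0}\le1$, and

$$E\Delta\le nE\log(f/\psi)+1. \tag{12}$$

Theorem 2 completes the proof. $\square$

In Appendices A.4–A.7, let $h=n^{-1/(2\beta+k_*)}$. Then $h^{2\beta}=\epsilon_n^2$ and $h^{-k_*}=n\epsilon_n^2$.

### A.4 Proof of Theorem 4 for $\mathcal F_1$

For $c\in[-1,2]^k$, define $\theta(c)\in\Theta$ as follows. The gate has $V=1/2$, center $\mu_J=c$, and precision $\tau_l=h^{-2}$ for $l\in J$. For $l\notin J$, set $\tau_l=\mu_l=0$. The expert uses the Taylor polynomials at $c$, of degree $\lceil\beta\rceil-1\le r$, of the true mean and standard deviation.

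The formula for the divergence between normal densities gives

$$\mathrm{KL}\big(f(\cdot|x)\,\|\,\phi_{\theta(c)}(\cdot|x)\big)\le C|x_J-c|^{2\beta}+Cn^2\,1\{|x_J-c|>1/C\}. \tag{13}$$

**Stick-breaking model.** Let $\rho$ be the image under $\theta(\cdot)$ of the measure $2(1+n^{-4})(2\pi h^2)^{-k/2}dc$ on $[-1,2]^k$. Its mass is of order $h^{-k}$. On the unit cube, Gaussian tail bounds give

$$\gamma(x):=\int g_\theta(x)\,d\rho\in[1,1+n^{-4}]. \tag{14}$$

By concavity, $\log(1-g+g\phi/u)\ge g\log(\phi/u)$. Hence (7) holds with

$$\log\psi=\int g_\theta\log\phi_\theta\,d\rho-(\gamma-1)\log n .$$

By (13),

$$E\log\frac f\psi=E\int g_\theta\log\frac f{\phi_\theta}\,d\rho+E\Big[(\gamma-1)\log\frac nf\Big]\le Ch^{2\beta}.$$

Theorem 3 gives the result.

**Normalized model with the sharp prior.** A birth with weight $w$ changes $p_s$ into $\tilde g\phi_\theta+(1-\tilde g)p_s$, where $\tilde g=w/(w+D_s)$. Its gain is therefore at least $\sum_i\tilde g(x_i)\log(\phi_\theta/p_s)(z_i)$. On $\mathcal E$, each of these logarithms is at most $n^5$ in absolute value.

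Since $Q_\theta\le1$, every state in the support satisfies $0\le\log D_s\le2n^{28m}$. Suppose the new component has $\kappa\ge n^{28m+14}$, an event of $\lambda_m$-probability $1/\{2(m+1)\}$. Then

$$|\tilde g(x)-1\{Q_\theta(x)>0\}|\le e^{-n}\qquad\text{whenever }|Q_\theta(x)|\ge n^{-7}.$$

Consequently, for such $\kappa$ and for all $\theta$ within $n^{-C}$ of $\theta(c)$, the gain is at least $G(c)-1$, where

$$G(c)=\sum_i1\{|x_{iJ}-c|<h\}\log\frac{\phi_{\theta(c)}}{p_s}(z_i)-n^5\,\#\{i:|Q_{\theta(c)}(x_i)|\le2n^{-7}\}.$$

For $m\le n^2$, Lemma 1 gives $b(s)\ge\frac12\sup_cG(c)-C\log n$.

Let $\rho$ be Lebesgue measure on $[-1,2]^k$ divided by the volume of a ball of radius $h$. Its mass $M$ is of order $h^{-k}$. For each $x$, the ball $\{c:|x_J-c|<h\}$ has $\rho$-measure one. The shell $\{c:|Q_{\theta(c)}(x)|\le2n^{-7}\}$ has $\rho$-measure at most $Cn^{-7}$. Thus

$$M\sup_cG(c)\ge\ell_f-\ell(s)-\Delta_0-1,$$

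with $\Delta_0$ as in (11) and $\log\psi=\int_{|x_J-c|<h}\log\phi_{\theta(c)}\,d\rho(c)$.

By Jensen's inequality, $\int\psi\,dy\le1$, so (12) holds. By (13), $E\log(f/\psi)\le Ch^{2\beta}$. Theorem 2 applies. $\square$

### A.5 Proof of Theorem 4 for $\mathcal F_3$

The true density has the form (4) with

$$u_f(x,y)=f(y|x)\Big/\int_0^1f\big(y+v(1-y)\,|\,x\big)\,dv .$$

This function lies in $[L^{-2},L^2]$ and has bounded $\beta$-Hölder norm as a function of $z=(x_J,y)\in[0,1]^{k+1}$.

For $c\in[-1,2]^{k+1}$, let $e_{\theta(c)}$ be the clipped Taylor polynomial of $u_f$ at the point of the cube nearest to $c$. On the cube, $|e_{\theta(c)}(z)-u_f(z)|\le C|z-c|^\beta$. Choose the gates and $\rho$ as in the stick-breaking part of Appendix A.4, now in $k+1$ variables. Then (14) holds and $M$ is of order $h^{-k-1}$.

Write $\mathcal I_i(G)=\int_0^{y_i}G(x_i,v)\,dv/(1-v)$. By concavity, the gain is at least

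$$\sum_i\big[g_\theta\log(e_\theta/u_s)(z_i)-\mathcal I_i\{g_\theta(e_\theta-u_s)\}\big].$$

The $\rho$-integral of this expression equals

$$\sum_i\big[\gamma\log(u_f/u_s)(z_i)-\mathcal I_i\{\gamma(u_f-u_s)\}\big]-\Delta_0,$$

where

$$\Delta_0=\sum_i\int\big[g_\theta\log(u_f/e_\theta)(z_i)+\mathcal I_i\{g_\theta(e_\theta-u_f)\}\big]d\rho .$$

On $\mathcal E$, we have $\mathcal I_i(1)\le n$. Also, $u_s,u_f\in[1/n,n]$. By (14), the sum involving $\gamma$ is therefore at least $\ell_f-\ell(s)-1$. By (10), condition (6) holds with $\Delta=\Delta_0^+$.

A hazard rate times its survival function is the density, so $E\,\mathcal I_i(Gu_f)=EG(z_i)$. Therefore,

$$E\Delta_0=nE\int g_\theta\Big(\frac{e_\theta}{u_f}-1-\log\frac{e_\theta}{u_f}\Big)d\rho\in[0,Cnh^{2\beta}].$$

Here centers at distance more than $1/C$ from $z$ contribute negligibly, because of the Gaussian tails of the gates.

The i.i.d. summands of $\Delta_0$ are bounded in absolute value by $Ch^\beta\{1+|\log(1-y_i)|\}$. So $\mathrm{var}(\Delta_0)\le Cnh^{2\beta}$, and $E\Delta\le Cnh^{2\beta}$. Theorem 2 applies. $\square$

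### A.6 A Multiscale Representation

**Lemma 2.** *Let $f\in\mathcal F_2$ and $2\beta\le k+1$. There are a measure $\rho$ on $\Theta\cap\{V\le1/2\}$, with mass between 1 and $Ch^{-k-1}\log n$, and a function $\psi>0$, such that*

$$\int\big\{\log(1+g_\theta\phi_\theta/u)-g_\theta-g_\theta^2\big\}d\rho\ge\log(\psi/u) \tag{15}$$

*for all $x$, $y$, and $u>0$, and $E\log(f/\psi)\le h^{2\beta}(\log n)^C$.*

*Proof.* The plan is to write $f$ as a positive mixture of normals in which scale $\sigma$ carries mass of order $\sigma^\beta$, up to logarithms.

*Step 1: local estimates.* Let $z=(x_J,y)$ and $\xi=1+(3\log n)^L$. Define the boxes

$$\mathcal B_j=[-j,1+j]^k\times[-\xi-j,\xi+j],\qquad j=0,1,2.$$

By the moment condition, any fixed polynomial in $|y|$ has $f$-integral at most $C/n$ over $\{|y|>\xi-1\}$.

Choose $\Lambda\ge\log n$, a fixed power of $\log n$, so that the Hölder norm of $\log f$ on $\mathcal B_2$ is at most $\Lambda^{\min(\beta,1)}$. Then $e^{-\Lambda}\le f\le e^\Lambda$ on $\mathcal B_2$. For $z\in\mathcal B_1$, the function $v\mapsto f(z+v/\Lambda)/f(z)$ has bounded $\beta$-Hölder norm on the unit ball. So the Taylor remainder of $f$ at $z$ is at most $Cf(z)(\Lambda|v|)^\beta$ for increments $|v|\le1/\Lambda$.

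Let $\sigma_j=2^{-j/2}\Lambda^{-2}$, and let $K\le C\log n$ be the first index with $\sigma_K\le h$. Let $P_j$ denote convolution with $N(0,\sigma_j^2I)$, so that $P_{j-1}=P_j^2$. Put $f^\circ=f1_{\mathcal B_2}$ and fix an integer $a>\beta/2$. Uniformly on $\mathcal B_1$:

(a) the convolution of $f^\circ$ with $N(0,\sigma^2I)$ equals $f\{1+o(1)\}$ for $\sigma^2\le a\sigma_0^2$;

(b) $|P_j^i(I-P_j)^af^\circ|\le C(\Lambda\sigma_j)^\beta f$ for $0\le i\le a$ and $0\le j\le K$.

For increments $|v|\le1/\Lambda$, both facts follow from the Taylor expansion. In (b), we use that $(I-P_j)^a$ annihilates polynomials of degree less than $2a$. Larger increments contribute at most $e^{C\Lambda-\Lambda^2/C}\le n^{-\beta}f(z)$.

*Step 2: a positive decomposition.* Let $T_j=I-(I-P_j)^a$. Then $T_0f^\circ=P_0v_0$, where $v_0=\sum_{0\le i<a}(I-P_0)^if^\circ$. By (a), $v_0=f\{1+o(1)\}$ on $\mathcal B_1$. For $j\ge1$,

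$$T_j-T_{j-1}=\{(I+P_j)^a-I\}(I-P_j)^a .$$

By (b), $(T_j-T_{j-1})f^\circ=P_jv_j$ with $|v_j|\le C_1(\Lambda\sigma_j)^\beta f$ on $\mathcal B_1$, for a constant $C_1\ge1$.

Set $\eta_0=1$ and $\eta_j=2C_1(\Lambda\sigma_j)^\beta$ for $j\ge1$. Then $\sum_{j\ge1}\eta_j=o(1)$. Let $f_j$ be the convolution of $f^\circ$ with $N(0,(\sigma_0^2-\sigma_j^2)I)$, so that $P_jf_j=P_0f^\circ$. Define

$$\chi_0=v_0-\sum_{j=1}^K\eta_jf^\circ,\qquad\chi_j=v_j+\eta_jf_j\quad(j\ge1).$$

Then $\sum_{j=0}^KP_j\chi_j=T_Kf^\circ$. By (a), $0\le\chi_j\le2\eta_jf$ on $\mathcal B_1$. Also, $|\chi_j|\le Ce^\Lambda$ everywhere.

Put $\tilde f=\sum_{j=0}^KP_j(\chi_j1_{\mathcal B_1})$ and $\gamma(x)=\int\tilde f\,dy$. Fact (b) and the tail bounds give

$$|\tilde f/f-1|\le C(\Lambda h)^\beta\ \text{ on }\mathcal B_0,\qquad\gamma\le3,\qquad\int_{|y|>\xi}\tilde f\,dy\le C/n. \tag{16}$$

*Step 3: the measure.* For $c=(c_x,c_y)\in\mathcal B_1$, let $\theta_j(c)$ have the expert $N(c_y,\sigma_j^2)$. Its gate has center $c_x$ and precision $\sigma_j^{-2}$ in the coordinates $J$, zero precision elsewhere, and height

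$$V_j=\eta_j\sigma_j^{-k}h^{k+1}\in[n^{-2},1/2].$$

Let $\rho_j$ be the image under $\theta_j(\cdot)$ of the measure $\chi_j(c)\,dc/\{(2\pi)^{k/2}\eta_jh^{k+1}\}$ on $\mathcal B_1$. Its mass is at most $Ch^{-k-1}$, and $\int g_\theta\phi_\theta\,d\rho_j=P_j(\chi_j1_{\mathcal B_1})$. Hence $\rho'=\sum_j\rho_j$ satisfies $\int g_\theta\phi_\theta\,d\rho'=\tilde f$ and $\int g_\theta\,d\rho'=\gamma$.

Let $\delta=\Lambda^{2k+2}h^{2\beta}\log n$. Because $2\beta\le k+1$,

$$\sum_j\frac{\eta_jV_j}{\sigma_j}=\sum_j\eta_j^2\Big(\frac h{\sigma_j}\Big)^{k+1}\le C\delta .$$

This is the only place where the restriction on $\beta$ is essential. On the support of $\rho_j$ we have $g_\theta\le V_j$ and $g_\theta\phi_\theta\le V_j/\sigma_j$. It follows that

$$\int g_\theta^2\,d\rho'\le C\delta,\qquad W:=\tilde f^{-2}\int(g_\theta\phi_\theta)^2d\rho'\le C\delta/f\ \text{ on }\mathcal B_0 .$$

Let $\rho$ be $\rho'$ plus a unit mass at the component with constant gate $1/n$ and standard normal expert.

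*Step 4: the function $\psi$.* Let $\mathcal G=\{z\in\mathcal B_0:f\ge C_2\delta\}$, with $C_2$ so large that $W\le1/4$ on $\mathcal G$. For $z\in\mathcal G$, consider

$$\Psi(u)=\log u+\int\log(1+g_\theta\phi_\theta/u)\,d\rho' .$$

For $u\ge\tilde f/2$, the bound $\log(1+v)\ge v-v^2/2$ gives

$$\Psi(u)\ge\log u+\tilde f/u-2W\ge\log\tilde f+1-2W .$$

For $u\le\tilde f/2$, the bound $v/(1+v)\ge v-v^2$ gives

$$u\Psi'(u)\le1-\int\frac{g_\theta\phi_\theta}{\tilde f/2+g_\theta\phi_\theta}\,d\rho'\le-1+4W\le0 .$$

So the lower bound on $\Psi$ holds for every $u>0$. Since $1/n\le\delta$, inequality (15) holds on $\mathcal G$ with

$$\log\psi=\log\tilde f+1-\gamma-2W-C\delta .$$

Off $\mathcal G$, keep only the added unit mass in the logarithmic term of (15). Since $\gamma\le3$, (15) holds there with $\log\psi=-\log n-y^2/2-C$.

*Step 5: the error.* Fix $x$ and integrate over $y$. By (16), $\log(f/\tilde f)\le1-\tilde f/f+C\delta$ on $\mathcal G$. Hence

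$$\int_{\mathcal G}f\log\frac f\psi\le\gamma\int_{\mathcal G}f-\int_{\mathcal G}\tilde f+C\delta\xi\le\int_{\mathcal G^c}\tilde f+C\delta\xi\le C\delta\xi .$$

The set $\mathcal B_0\setminus\mathcal G$ has conditional probability at most $C\delta\xi$, and $\log(f/\psi)\le C\xi^2$ on it. The region $|y|>\xi$ contributes at most $C(\log n)/n$. The total is at most $h^{2\beta}(\log n)^C$. $\square$

### A.7 Proof of Theorem 4 for $\mathcal F_2$

Take $\rho$ and $\psi$ from Lemma 2. For $g\le1/2$,

$$\log(1-g+g\phi/u)\ge\log(1-g)+\log(1+g\phi/u)\ge\log(1+g\phi/u)-g-g^2 .$$

So (15) implies (7), and Theorem 3 settles the stick-breaking model.

For the balanced prior, let $u_s=p_sD_s/\bar D_s$. Then $\ell(s)=\sum_i\log u_s(z_i)$. For $m\le n^2$,

$$1\le\bar D_s\le1+mn^{28m}\le n^{28(m+1)},$$

so $\kappa=\bar D_s$ is admissible for the new component. With this choice, a birth changes $u_s$ into $(u_s+g_\theta\phi_\theta)/(1+\bar g_\theta)$. Since $n\log(1+\bar g_\theta)\le\sum_ig_\theta(x_i)$, the gain is at least

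$$\sum_i\big\{\log(1+g_\theta\phi_\theta/u_s)-g_\theta\big\}(z_i).$$

Integrating with respect to $\rho$ and using (15) gives (11). Inequality (12) holds because $\psi$ satisfies (7). Now (10) and Theorem 2 give the result. $\square$

### A.8 Proof of Theorem 5

Let $\omega(y)=1+y^2$ in model (2) and $\omega(y)=1+|\log(1-y)|$ in model (4). By the Lipschitz bounds of Appendix A.3, states of equal length $m$ satisfy

$$|\log p_s-\log p_{s'}|\le mn^C\omega(y)\|s-s'\|_\infty .$$

Also, $\int\omega\,p_s\,dy\le n^C$. The squared Hellinger distance is bounded by the Kullback–Leibler divergence. Therefore $\{p_s:m\le t\}$ has an $\epsilon$-net in $H$ with at most $\exp\{Ct\log(n+t)\}$ elements.

Divide $[0,1]^{k_*}$ into $K$ cubes with side of order $(C\epsilon)^{1/\beta}$. In each cube, place a smooth bump of height $C\epsilon$ and arbitrary sign. For $\mathcal F_1$, add the bumps to the mean of a standard normal. For $\mathcal F_2$ and $\mathcal F_3$, use bumps that integrate to zero in $y$, and add them to the standard normal and the uniform density, respectively. For large $L$, all the resulting densities belong to the class.

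By the Varshamov–Gilbert bound (Tsybakov (2009), Lemma 2.9), for $K\ge8$ there are at least $2^{K/8}$ sign vectors that differ pairwise in at least $K/8$ places. If the constant in the bump height is large enough, the corresponding densities are more than $4\epsilon$ apart in $H$.

By the assumed risk bound, each of these densities is within $\epsilon$ of some $p_s$ with $m\le t$, and hence within $2\epsilon$ of a point of the net. These points must be distinct. Thus $Ct\log(n+t)\ge\epsilon^{-k_*/\beta}$. Since $\epsilon\ge1/n$, the right side is at most a fixed power of $n$, and the claim follows. $\square$
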